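\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\act}{\boldsymbol{f}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\ptot}{\overline{p}}
\newcommand{\pmax}{\underline{p}}
\newcommand{\vinf}{\overline{v}_\infty}
\newcommand{\norm}[1]{\lVert#1\rVert}
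\newcommand{\mnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{Guarantees for Sparse Deep Learning Without Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lederer (2022) established prediction guarantees for connection- and node-sparse
neural networks with multiple outputs and least-squares loss.
The rates in these guarantees were derived from a Lipschitz property in the
parameters, entropy bounds, and chaining.
We give a short, self-contained proof that replaces all three by one recursion
for an exponential moment.
The proof keeps the original assumptions; in particular, the activation
functions can mix the nodes of a layer.
It also gives explicit constants and lowers the power of the logarithm in the
rates from $3/2$ to $1/2$.
\end{abstract}

\begin{IEEEkeywords}
Sparsity, Oracle Inequalities, Effective Noise, Gaussian Comparison
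\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{egularization} makes it possible to fit networks that have far
more parameters than there are samples.
\citet{Lederer22} supports this practice with a theory for least-squares
estimators that favor few connections or few nodes.
The main result has two parts.
An oracle inequality (Theorem~1 there) bounds the prediction error whenever the
tuning parameter exceeds a random quantity, the effective noise.
A tail bound for that quantity (Proposition~2 there) turns the inequality into
rates.
Almost all of the work lies in the second part.

There are two established approaches to such tail bounds.
The first one, taken by \citet{Taheri21} and \citet{Lederer22}, shows that the
networks are Lipschitz in their parameters, bounds the metric entropy of the
parameter set by arguments that go back to \citet{Carl85}, and then invokes a
chaining inequality \citep[Corollary~8.3]{Geer00}.
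The second one peels off one layer at a time \citep{Bartlett02,Neyshabur15}.
\citet{Golowich18} found that peeling inside an exponential moment gives a
square-root dependence on the depth, and \citet{Barron19} transferred this idea
to Gaussian multipliers through an inequality of \citet{Vitale00}.
These peeling arguments are short, but they need activation functions that act
on each node separately.
\citet{Lederer22} allows for every map that fixes the origin and is
$1$-Lipschitz in the Euclidean norm, such as sorting \citep{Anil19} or the
projection onto a centered ball.
The scalar contraction inequality does not apply to such maps, and its
vector-valued Rademacher version \citep{Maurer16} loses a factor~$\sqrt2$ in
every layer.

The aim of this paper is a proof that is as short as the second approach and as
general as the first.
Our observation is that peeling can pass through vectors and return to scalars
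within each layer.
Removing an activation function replaces scalar Gaussian multipliers by Gaussian
vectors, without any loss.
The sparsity constraint then selects a single node of the preceding layer, and
projecting the Gaussian vectors onto a direction makes the multipliers scalar
again.
For subgaussian noise, the resulting recursion gives the rates
\begin{equation*}
  \sqrt{\frac{l\log[2mn\ptot]}{n}}
  \qquad\text{and}\qquad
  \sqrt{\frac{ml\pmax\log[2mn\ptot]}{n}}
\end{equation*}
under connection and node sparsity, respectively.
Here, there are $n$~samples, and the network has $l$~hidden layers of width at
most~$\pmax$, $m$~outputs, and $\ptot$~parameters.
The original rates have the third power of the logarithm under the square root.

\emph{Outline of the paper~~}
Section~\ref{sec:framework} sets up the model and the two estimators.
Section~\ref{sec:guarantees} states the guarantees and matches them with the
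original ones.
Section~\ref{sec:discussion} compares the proofs.
Complete derivations follow in the Appendix.

\section{Connection- and Node-Sparse Estimators}
\label{sec:framework}

The framework is that of \citet{Lederer22}, in a notation that treats both types
of sparsity at once.
Inputs $\bx_i\in\R^d$ and outputs $\by_i\in\R^m$ satisfy
\begin{equation*}
  \by_i=\bg_*[\bx_i]+\bu_i\qquad\text{for}~i\in\{1,\dots,n\}\,,
\end{equation*}
where $\bg_*:\R^d\to\R^m$ is arbitrary and the $\bu_i$ are noise vectors.
A network with $l\geq1$ hidden layers and parameter
$\bTh=(\Theta^l,\dots,\Theta^0)$ is the function
\begin{equation*}
  \bg_{\bTh}[\bx]:=\Theta^l\act^l\bigl[\Theta^{l-1}\cdots\act^1[\Theta^0\bx]\bigr]
\end{equation*}
with weight matrices $\Theta^j\in\R^{p_{j+1}\times p_j}$, activation functions
$\act^j:\R^{p_j}\to\R^{p_j}$, and $p_0=d$, $p_{l+1}=m$.
We write $\pmax:=\max\{p_1,\dots,p_l\}$ and $\ptot:=\sum_{j=0}^lp_jp_{j+1}$.

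For $q\in\{1,2\}$ and a matrix~$A$ with columns~$A_{\bullet k}$, let
$\mnorm{A}_{q,1}:=\sum_k\norm{A_{\bullet k}}_q$.
Fix a tuning parameter $r_q\in[0,\infty)$ and any nonempty set~$\cM_q$ of
parameters that satisfy $\mnorm{\Theta^j}_{q,1}\leq1$ for all
$j\in\{0,\dots,l-1\}$.
We study any solution
\begin{equation}\label{estimator}
  \widehat{\bTh}_q\in\argmin_{\bTh\in\cM_q}
  \Biggl\{\sum_{i=1}^n\norm{\by_i-\bg_{\bTh}[\bx_i]}_2^2
  +r_q\mnorm{\Theta^l}_{q,1}\Biggr\}\,.
\end{equation}
The case $q=1$ is the \emph{connection-sparse} estimator, and the case $q=2$ is
the \emph{node-sparse} estimator.

\section{Statistical Prediction Guarantees}
\label{sec:guarantees}

Accuracy is measured by the in-sample prediction error
\begin{equation*}
  \err[\bTh]:=\frac1n\sum_{i=1}^n\norm{\bg_*[\bx_i]-\bg_{\bTh}[\bx_i]}_2^2\,.
\end{equation*}
For a given~$q$, the functions that the $j$th layer can compute are
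$\cH_0:=\{\bx\mapsto\bx\}$ and
\begin{equation*}
  \cH_j:=\Bigl\{\bx\mapsto\act^j\bigl[A\bh[\bx]\bigr]\ :\
  \bh\in\cH_{j-1},\ A\in\R^{p_j\times p_{j-1}},\ \mnorm{A}_{q,1}\leq1\Bigr\}
  \qquad\text{for}~j\in\{1,\dots,l\}\,.
\end{equation*}
Denoting the coordinates of~$\bu_i$ and~$\bh$ by~$u_{ia}$ and~$h_k$, we set
\begin{equation*}
  Z_q:=\sup_{\bh\in\cH_l}\ \max_{a\leq m,\,k\leq p_l}
  \Bigl|\sum_{i=1}^nu_{ia}h_k[\bx_i]\Bigr|\,,
  \qquad r_1^*:=2Z_1\,,\qquad r_2^*:=2\sqrt m\,Z_2\,.
\end{equation*}
Then, $r_1^*$ and $r_2^*$ are the \emph{effective noises}
$r^*_{\operatorname{con}}$ and $r^*_{\operatorname{node}}$ of
\citet{Lederer22}, and Theorem~1 of that paper reads as follows.

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
Let $q\in\{1,2\}$ and $r_q\geq r_q^*$. Then,
\begin{equation*}
  \err[\widehat{\bTh}_q]\leq\inf_{\bTh\in\cM_q}
  \Bigl\{\err[\bTh]+\frac{2r_q}{n}\mnorm{\Theta^l}_{q,1}\Bigr\}\,.
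\end{equation*}
\end{theorem}

\noindent
The theorem is deterministic.
To obtain rates from it, we impose the same two conditions as the original
paper:
\begin{itemize}
\item[(A)] Each activation function satisfies
  $\act^j[\boldsymbol 0]=\boldsymbol 0$ and
  $\norm{\act^j[\bz]-\act^j[\bz']}_2\leq\norm{\bz-\bz'}_2$ for all
  $\bz,\bz'\in\R^{p_j}$.
\item[(B)] The inputs are fixed, the vectors $\bu_1,\dots,\bu_n$ are independent
  and centered, and there are constants $K\in(0,\infty)$ and $B\in[1,\infty)$
  such that $E\exp[u_{ia}^2/K^2]\leq B$ for all~$i$ and~$a$.
\end{itemize}
The moment bound in~(B) is uniform subgaussianity in the sense of
\citet[Display~(8.2)]{Geer00}.
The entries within a noise vector can be dependent.
We use the shorthands
\begin{equation*}
  \sigma:=3BK\,,\qquad L:=\log[2mn\ptot]\,,\qquad
  \vinf:=\sqrt{\frac1n\sum_{i=1}^n\norm{\bx_i}_\infty^2}\,.
\end{equation*}

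\begin{proposition}[Size of the Effective Noise]\label{prop:noise}
Under (A) and~(B),
\begin{equation*}
  P\Bigl\{r_1^*\leq4\sigma\vinf\sqrt{nlL}\Bigr\}\geq1-\frac1n
  \qquad\text{and}\qquad
  P\Bigl\{r_2^*\leq8\sigma\vinf\sqrt{mnl\pmax L}\Bigr\}\geq1-\frac1n\,.
\end{equation*}
\end{proposition}

\noindent
Using these two bounds as the tuning parameters in Theorem~\ref{thm:oracle}
gives the rates in the Introduction.

We compare the factors with those in \citet[Proposition~2]{Lederer22}.
The powers of $n$, $l$, $m$, and~$\pmax$ are the same.
The original bounds have~$L^3$ in place of~$L$, and $L\geq\log4>1$ because
$\ptot\geq l+1\geq2$.
The original node-sparse bound also has
$\overline v_2:=(\sum_i\norm{\bx_i}_2^2/n)^{1/2}$ in place of~$\vinf$, and
$\overline v_2\geq\vinf$.
Hence, Proposition~\ref{prop:noise} implies the original statement with the
constant $c=24BK$.

\section{Discussion}
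\label{sec:discussion}

We have recovered the oracle inequality and the rates of \citet{Lederer22} under
the original assumptions.
Table~\ref{tab:comparison} lists what the two derivations use.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Task}&\textbf{\citet{Lederer22}}&\textbf{This paper}\\
\midrule
Oracle inequality&Trace identities, three H\"older steps
  &One entrywise bound for both estimators\\
Network structure&Telescoping over inner and outer subnetworks
  &One-layer recursion (via Lemma~\ref{lem:contraction})\\
Size of the class&Entropy bounds (based on cited results)&Not needed\\
Tail bound&Chaining inequality (cited)
  &Markov's inequality (via Lemma~\ref{lem:replacement})\\
\bottomrule
\end{tabular}
\vspace{2mm}
\caption{Ingredients of the original proof and of the present one.}
\label{tab:comparison}
\end{table}

The original proof of the oracle inequality is already elementary.
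Ours is a condensed form of the same standard idea, a comparison of objective
values.
The substantial simplification concerns the effective noise.
There, we never estimate how a network changes with its parameters, and we never
cover a set.
The only outside tools are the inequalities of H\"older and Markov, basic
integration theory, and Gaussian integration by parts.

The closest earlier argument is that of \citet[Section~3]{Barron19}, which builds
on \citet{Golowich18}.
Exponential peeling and its Gaussian form are theirs, and for activation
functions that act on each node separately, their complexity bounds are even
free of the hidden widths.
Our two lemmas are known as well.
What we add is the pair of relations~\eqref{peel} and~\eqref{project} below,
which closes the recursion for all activation functions in~(A) and for both
types of sparsity.

Like the original guarantees, ours concern global minimizers, and the tuning
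parameters depend on the noise level.
We do not revisit the supplementary results on the scaling of norms and on
random inputs \citep[Propositions~1 and~3]{Lederer22}.

\appendix

We first prove two comparison lemmas and then Theorem~\ref{thm:oracle} and
Proposition~\ref{prop:noise}.
Throughout, $\xi_1,\dots,\xi_n$ are independent standard Gaussian variables.
Each random supremum is the supremum of a continuous function over a subset of a
Euclidean space, so it can be restricted to a countable dense subset and is
measurable.

\subsection{Gaussian Replacement}

The first lemma replaces subgaussian noise by Gaussian noise.
Comparisons of this type are classical \citep[Chapter~4]{Ledoux91};
see \citet{Davis26} and \citet{Zhang26} for versions with sharp constants.

\begin{lemma}[Gaussian Replacement]\label{lem:replacement}
Let $u_1,\dots,u_n$ be independent, centered, real random variables with
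$E\exp[u_i^2/K^2]\leq B$, and let $\sigma=3BK$.
Then, every convex $\psi:\R^n\to[0,\infty)$ satisfies
\begin{equation*}
  E\psi[u_1,\dots,u_n]\leq E\psi[\sigma\xi_1,\dots,\sigma\xi_n]\,.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:replacement}]
By independence, we can replace one variable at a time, so let $n=1$.
Since $u$ and~$\xi$ are centered, we can subtract a supporting line at the origin
and assume that $\psi\geq0=\psi[0]$.
For $s\geq0$, the inequality $(s+y)^2/2\leq s^2+y^2$ and Markov's inequality give
\begin{equation*}
  P\{|\xi|>s\}=\sqrt{\frac2\pi}\int_0^\infty e^{-(s+y)^2/2}\,dy
  \geq\frac{e^{-s^2}}{\sqrt2}\geq\frac{P\{|u|/K>s\}}{\sqrt2B}\,.
\end{equation*}
The function $\Psi[s]:=\psi[Ks]+\psi[-Ks]$ is continuous and nondecreasing
on~$[0,\infty)$ with $\Psi[0]=0$.
Integrating the display against~$d\Psi$ yields
\begin{equation*}
  E\psi[u]\leq E\Psi\bigl[|u|/K\bigr]\leq\sqrt2B\,E\Psi\bigl[|\xi|\bigr]
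  =2\sqrt2B\,E\psi[K\xi]\leq E\psi[3BK\xi]\,.
\end{equation*}
The last step uses $2\sqrt2\leq3$ and $b\psi[y]\leq\psi[by]$ for $b\geq1$, which
follows from convexity and $\psi[0]=0$.
\end{proof}

\subsection{Gaussian Contraction}

The second lemma removes an activation function.
It is a special case of the variant of the Sudakov--Fernique inequality in
\citet{Vitale00}.
We prove it by the usual interpolation of a soft maximum, as in
\citet{Chatterjee05}.

\begin{lemma}[Gaussian Contraction]\label{lem:contraction}
Let $\phi:\R^p\to\R$ be $1$-Lipschitz in the Euclidean norm with
$\phi[\boldsymbol0]=0$, and let $\bgam_1,\dots,\bgam_n$ be independent standard
Gaussian vectors in~$\R^p$.
Then, for every $\lambda\geq0$ and every nonempty set~$T$ of tuples
$t=(\bt_1,\dots,\bt_n)\in(\R^p)^n$,
\begin{equation*}
  E\sup_{t\in T}\exp\Bigl[\lambda\sum_{i=1}^n\xi_i\phi[\bt_i]\Bigr]
  \leq E\sup_{t\in T}\exp\Bigl[\lambda\sum_{i=1}^n\ip{\bgam_i}{\bt_i}\Bigr]\,.
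\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
By monotone convergence, we can assume that $T$ is finite.
Call the exponents on the left and right~$X_t$ and~$Y_t$, take $X$ and~$Y$
independent, and set $D_{st}:=E[Y_sY_t]-E[X_sX_t]$.
The assumptions on~$\phi$ give
\begin{equation*}
  D_{tt}=\lambda^2\sum_{i=1}^n\bigl(\norm{\bt_i}_2^2-\phi[\bt_i]^2\bigr)\geq0\,,
  \qquad
  D_{ss}+D_{tt}-2D_{st}=\lambda^2\sum_{i=1}^n
  \Bigl(\norm{\boldsymbol s_i-\bt_i}_2^2
  -\bigl(\phi[\boldsymbol s_i]-\phi[\bt_i]\bigr)^2\Bigr)\geq0\,.
\end{equation*}
For $\beta\geq1$ and $z\in\R^T$, let $F[z]:=(\sum_te^{\beta z_t})^{1/\beta}$ and
$\pi_t:=e^{\beta z_t}/\sum_se^{\beta z_s}$.
Then, $\partial_tF=F\pi_t$ and
$\partial_s\partial_tF=F\cdot(\beta\pi_t\mathbf 1_{s=t}-(\beta-1)\pi_s\pi_t)$.
Since the~$\pi_t$ sum to one,
\begin{equation*}
  G:=\sum_{s,t}D_{st}\,\partial_s\partial_tF
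  =F\cdot\Bigl(\sum_t\pi_tD_{tt}
  +\frac{\beta-1}2\sum_{s,t}\pi_s\pi_t(D_{ss}+D_{tt}-2D_{st})\Bigr)\geq0\,.
\end{equation*}
The function~$F$ and its derivatives grow at most exponentially, so that Gaussian
integration by parts gives
\begin{equation*}
  \frac{d}{d\tau}EF\bigl[\sqrt{1-\tau}\,X+\sqrt\tau\,Y\bigr]
  =\frac12EG\bigl[\sqrt{1-\tau}\,X+\sqrt\tau\,Y\bigr]\geq0
  \qquad\text{for}~\tau\in(0,1)\,.
\end{equation*}
Hence,
$E\max_te^{X_t}\leq EF[X]\leq EF[Y]\leq|T|^{1/\beta}E\max_te^{Y_t}$.
Now let $\beta\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
For $\bTh\in\cM_q$, write $\bg_{\bTh}=\Theta^l\bh$ with $\bh\in\cH_l$.
Since $\mnorm{\Theta^l}_{1,1}\leq\sqrt m\,\mnorm{\Theta^l}_{2,1}$ and
$r_q\geq r_q^*$, we have for both values of~$q$
\begin{equation*}
  2\Bigl|\sum_{i=1}^n\ip{\bu_i}{\bg_{\bTh}[\bx_i]}\Bigr|
  =2\Bigl|\sum_{a,k}(\Theta^l)_{ak}\sum_{i=1}^nu_{ia}h_k[\bx_i]\Bigr|
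  \leq2Z_q\mnorm{\Theta^l}_{1,1}\leq r_q\mnorm{\Theta^l}_{q,1}\,.
\end{equation*}
Up to a summand that does not depend on~$\bTh$, the objective
in~\eqref{estimator} is
$Q[\bTh]:=n\err[\bTh]+r_q\mnorm{\Theta^l}_{q,1}
-2\sum_i\ip{\bu_i}{\bg_{\bTh}[\bx_i]}$.
Therefore,
\begin{equation*}
  n\err[\widehat{\bTh}_q]\leq Q[\widehat{\bTh}_q]\leq Q[\bTh]
  \leq n\err[\bTh]+2r_q\mnorm{\Theta^l}_{q,1}
  \qquad\text{for all}~\bTh\in\cM_q\,.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
If $\vinf=0$, then $Z_q=0$ by~(A), so assume that $\vinf>0$.
The idea is to carry a bound of the form
\begin{equation}\label{moment}
  M_j[\lambda]:=\sum_{k=1}^{p_j}E\sup_{\bh\in\cH_j}
  \exp\Bigl[\lambda\sum_{i=1}^n\xi_ih_k[\bx_i]\Bigr]
  \leq N_je^{V_j\lambda^2/2}\qquad\text{for all}~\lambda\geq0
\end{equation}
through the layers.
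For $j=0$, it holds with $N_0:=d$ and $V_0:=n\vinf^2$, because
$\sum_ix_{ik}^2\leq n\vinf^2$ for every~$k$.

\emph{Step 1: Removing one layer.}
Fix $j\in\{1,\dots,l\}$ and independent standard Gaussian vectors
$\bgam_1,\dots,\bgam_n$ in~$\R^{p_j}$.
In Steps~1 and~2, $\bh$ ranges over~$\cH_{j-1}$, $k$ over $\{1,\dots,p_{j-1}\}$,
and $A$ over the matrices in~$\R^{p_j\times p_{j-1}}$ with
$\mnorm{A}_{q,1}\leq1$.
Set $\bz_{k,\bh}:=\sum_ih_k[\bx_i]\bgam_i$, and let $q'\in\{\infty,2\}$ be the
exponent conjugate to~$q$.
H\"older's inequality gives
\begin{equation*}
  \sum_{i=1}^n\ip{\bgam_i}{A\bh[\bx_i]}
  =\sum_k\ip{A_{\bullet k}}{\bz_{k,\bh}}\leq\max_k\norm{\bz_{k,\bh}}_{q'}\,.
\end{equation*}
By~(A), Lemma~\ref{lem:contraction} applies to each of the $p_j$~coordinates
of~$\act^j$, with $T$ the set of all tuples $(A\bh[\bx_1],\dots,A\bh[\bx_n])$.
Bounding the maximum of the exponentials over~$k$ by their sum, we get
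\begin{equation}\label{peel}
  M_j[\lambda]\leq p_j\sum_kE\sup_{\bh}
  \exp\bigl[\lambda\norm{\bz_{k,\bh}}_{q'}\bigr]\,.
\end{equation}
For every fixed $\bw\in\R^{p_j}$, the variables $\ip{\bw}{\bgam_i}$ have the same
joint distribution as the variables $\norm{\bw}_2\xi_i$.
Hence,
\begin{equation}\label{project}
  \sum_kE\sup_{\bh}\exp\bigl[\ip{\bw}{\bz_{k,\bh}}\bigr]
  =M_{j-1}\bigl[\norm{\bw}_2\bigr]\,.
\end{equation}

\emph{Step 2: Closing the recursion.}
Assume~\eqref{moment} for $j-1$.
To connect~\eqref{peel} and~\eqref{project}, we bound the exponential of the norm
by a mixture of exponentials of linear functions.

For $q=1$, we have $e^{\lambda\norm{\bz}_\infty}\leq\sum_{\bw}e^{\lambda\ip{\bw}{\bz}}$,
where $\bw$ runs through the $2p_j$ signed standard basis vectors.
Thus, $M_j[\lambda]\leq2p_j^2M_{j-1}[\lambda]$, and \eqref{moment} holds with
\begin{equation*}
  N_j:=2p_j^2N_{j-1}\qquad\text{and}\qquad V_j:=V_{j-1}\,.
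\end{equation*}

For $q=2$, we use a Gaussian mixture, a device familiar from tail bounds for
quadratic forms \citep{Hsu12}.
Set $V_j:=(1+1/l)V_{j-1}$, and let $\bw$ be a centered Gaussian vector
in~$\R^{p_j}$ with covariance~$\mathrm I/V_j$, independent of the~$\bgam_i$.
For every $\bz\in\R^{p_j}$,
\begin{equation*}
  e^{\lambda\norm{\bz}_2}\leq e^{V_j\lambda^2/2}\,e^{\norm{\bz}_2^2/(2V_j)}
  =e^{V_j\lambda^2/2}\,E_{\bw}e^{\ip{\bw}{\bz}}\,.
\end{equation*}
We insert this into~\eqref{peel}, use
$\sup_{\bh}E_{\bw}\leq E_{\bw}\sup_{\bh}$, and apply~\eqref{project} and the
induction hypothesis:
\begin{equation*}
  M_j[\lambda]\leq p_je^{V_j\lambda^2/2}\,E_{\bw}M_{j-1}\bigl[\norm{\bw}_2\bigr]
  \leq p_jN_{j-1}e^{V_j\lambda^2/2}\,E_{\bw}e^{V_{j-1}\norm{\bw}_2^2/2}\,.
\end{equation*}
The last expectation equals $(1-V_{j-1}/V_j)^{-p_j/2}=(l+1)^{p_j/2}$.
Thus, \eqref{moment} holds with
\begin{equation*}
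  N_j:=p_j(l+1)^{p_j/2}N_{j-1}\qquad\text{and}\qquad V_j=(1+1/l)V_{j-1}\,.
\end{equation*}

\emph{Step 3: Returning to the noise.}
For $\lambda\geq0$ and $k\leq p_l$, the function
$\psi_k[b_1,\dots,b_n]:=\sup_{\bh\in\cH_l}\exp[\lambda\sum_ib_ih_k[\bx_i]]$ is
convex.
It is finite because $\norm{\bh[\bx_i]}_2\leq\norm{\bx_i}_2$ for all
$\bh\in\cH_l$.
By~(B), Lemma~\ref{lem:replacement} applies to $\pm(u_{1a},\dots,u_{na})$ for each
output~$a$, so that
\begin{equation*}
  Ee^{\lambda Z_q}\leq\sum_{a=1}^m\sum_{\pm}\sum_{k=1}^{p_l}
  E\psi_k\bigl[\pm(u_{1a},\dots,u_{na})\bigr]
  \leq2mM_l[\sigma\lambda]\leq2mN_le^{\sigma^2V_l\lambda^2/2}\,.
\end{equation*}
Markov's inequality with $\lambda=t/(\sigma^2V_l)$ gives
$P\{Z_q>t\}\leq2mN_le^{-t^2/(2\sigma^2V_l)}$ for all $t>0$.
Consequently,
\begin{equation*}
  P\Bigl\{Z_q\leq\sigma\sqrt{2V_l\log[2mnN_l]}\Bigr\}\geq1-\frac1n\,.
\end{equation*}

For $q=1$, we have $V_l=n\vinf^2$ and
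$2mN_l=\prod_{j=0}^l(2p_jp_{j+1})\leq(2\ptot)^{l+1}$.
Hence, $\log[2mnN_l]\leq2lL$, and on the above event,
\begin{equation*}
  r_1^*=2Z_1\leq4\sigma\vinf\sqrt{nlL}\,.
\end{equation*}
For $q=2$, we have $V_l=(1+1/l)^lV_0\leq en\vinf^2$ and
$N_l=d\prod_{j=1}^l\bigl(p_j(l+1)^{p_j/2}\bigr)$.
Since $d$, $p_j$, and $l+1$ are at most~$\ptot$, it follows that
$\log[2mnN_l]\leq(1+l+l\pmax/2)L\leq5l\pmax L/2$.
Using $5e<16$, we conclude that on the above event,
\begin{equation*}
  r_2^*=2\sqrt m\,Z_2\leq8\sigma\vinf\sqrt{mnl\pmax L}\,.\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anil et~al.(2019)]{Anil19}
C.~Anil, J.~Lucas, and R.~Grosse.
Sorting out Lipschitz function approximation.
In \emph{Proc.\ ICML}, 2019.

\bibitem[Barron and Klusowski(2019)]{Barron19}
A.~Barron and J.~Klusowski.
Complexity, statistical risk, and metric entropy of deep nets using total path
variation.
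arXiv:1902.00800, 2019.

\bibitem[Bartlett and Mendelson(2002)]{Bartlett02}
P.~Bartlett and S.~Mendelson.
Rademacher and Gaussian complexities: risk bounds and structural results.
\emph{J.\ Mach.\ Learn.\ Res.}, 3:463--482, 2002.

\bibitem[Carl(1985)]{Carl85}
B.~Carl.
Inequalities of Bernstein--Jackson-type and the degree of compactness of
operators in Banach spaces.
\emph{Ann.\ Inst.\ Fourier}, 35(3):79--118, 1985.

\bibitem[Chatterjee(2005)]{Chatterjee05}
S.~Chatterjee.
An error bound in the Sudakov--Fernique inequality.
arXiv:math/0510424, 2005.

\bibitem[Davis and Power(2026)]{Davis26}
D.~Davis and S.~Power.
The sharp one-dimensional convex sub-Gaussian comparison constant.
arXiv:2604.03170, 2026.

\bibitem[Golowich et~al.(2018)]{Golowich18}
N.~Golowich, A.~Rakhlin, and O.~Shamir.
Size-independent sample complexity of neural networks.
In \emph{Proc.\ COLT}, 2018. arXiv:1712.06541.

\bibitem[Hsu et~al.(2012)]{Hsu12}
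D.~Hsu, S.~Kakade, and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electron.\ Commun.\ Probab.}, 17, 2012. arXiv:1110.2842.

\bibitem[Lederer(2022)]{Lederer22}
J.~Lederer.
Statistical guarantees for sparse deep learning.
arXiv:2212.05427, 2022.

\bibitem[Ledoux and Talagrand(1991)]{Ledoux91}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem[Maurer(2016)]{Maurer16}
A.~Maurer.
A vector-contraction inequality for Rademacher complexities.
In \emph{Proc.\ ALT}, 2016.

\bibitem[Neyshabur et~al.(2015)]{Neyshabur15}
B.~Neyshabur, R.~Tomioka, and N.~Srebro.
Norm-based capacity control in neural networks.
In \emph{Proc.\ COLT}, 2015.

\bibitem[Taheri et~al.(2021)]{Taheri21}
M.~Taheri, F.~Xie, and J.~Lederer.
Statistical guarantees for regularized neural networks.
\emph{Neural Networks}, 142, 2021. arXiv:2006.00294.

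\bibitem[van~de Geer(2000)]{Geer00}
S.~van~de Geer.
\emph{Empirical Processes in M-Estimation}.
Cambridge University Press, 2000.

\bibitem[Vitale(2000)]{Vitale00}
R.~Vitale.
Some comparisons for Gaussian processes.
\emph{Proc.\ Amer.\ Math.\ Soc.}, 128(10):3043--3046, 2000.

\bibitem[Zhang(2026)]{Zhang26}
Y.~Zhang.
Sharp one-dimensional sub-Gaussian comparison in convex order.
arXiv:2604.26819, 2026.

\end{thebibliography}

\end{document}
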